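\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\indep}{\perp\!\!\!\perp}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Causal Meta-Mediation Analysis Revisited: Proving Identification and Consistency From One Contrast of Group Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Internet companies keep large archives of A/B tests and want to learn from them how an evaluation metric affects a business outcome. Wang, Yin, Li, and Hong (2020) treat the metric as a mediator. Their main theorem says that its average effect is identified, and is consistently estimated by two-stage least squares, even with unobserved confounding and direct treatment effects. We give a short, self-contained proof. One contrast of the group means equals the mediator effect, which proves identification. The second stage fits the data at least as well as the true parameters do, so its fitted values converge to the group means, and the same contrast then proves consistency. The proof has no orthogonality conditions, normal equations, or matrix inverses. Its only outside input is the strong law of large numbers. It gives almost sure convergence under first moments and allows collinear trial covariates. We also cover the summary-statistics estimator and polynomial dose-response functions.
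\end{abstract}

\section{Introduction}

A team that runs a search engine may ask how much sales would rise if a ranking metric improved. No A/B test answers this directly, because the metric depends on user behavior and cannot be assigned. Past tests do move the metric, but their treatments may also affect sales through other channels.

Wang, Yin, Li, and Hong~\cite{Wang2020} address this problem with \textit{causal meta-mediation analysis} ({\tt CMMA}). They describe the effect of the metric by a mediator \textit{dose-response function} ({\tt DRF}) and use trial characteristics to account for the direct effects. Their Theorem~1 states that the average mediator effect $\beta$ is identified and that two-stage least squares (2SLS) estimates it consistently. Their proof builds a four-term regression error and checks that it is orthogonal to each of three blocks of regressors. It then inverts the regressors' moment matrix and relies on 2SLS theory to replace the true first stage by its estimate.

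We work with the second-stage \textit{fitted values} and never solve for the coefficients. With $K$ two-arm trials there are only $2K$ fitted values, one per group. The true group means have the form that the second stage fits, apart from first-stage error, so the fitted values must converge to them. A fixed linear contrast that cancels all nuisance terms then reads off the one coefficient of interest.

This paper contributes the following.
\begin{enumerate}
\item We prove Theorem~1 of~\cite{Wang2020}, for the same model and estimator, from one expectation, one contrast, and one inequality.
\item The proof shows that several conditions are unnecessary: second moments, full rank of the trial covariates, and conditional independence between a unit's treatment effects on mediator and outcome.
\item We extend the argument to the summary-statistics estimator and to polynomial {\tt DRF}s, for which we make the relevance condition explicit.
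\end{enumerate}

\section{Literature Review}

The ingredients of our proof are classical, and only their arrangement is offered as new. We trace them through work on mediation and on combining experiments.

\subsection{Mediation Analysis}

The regression method of Baron and Kenny~\cite{Baron1986} has a causal reading under sequential ignorability~\cite{Imai2010}, which excludes unobserved confounding of mediator and outcome. Instrumental variables avoid that assumption. Small~\cite{Small2012} uses treatment-by-covariate interactions as instruments and lets effects vary across units. He assumes that a unit's mediator effect is conditionally independent of its mediator level, so that the mean of their product factors. The first step of our proof uses this factorization.

Small obtains consistency by checking covariances term by term and citing the general theory of 2SLS~\cite[Chapter~5]{Wooldridge2010}. Wang et al.~\cite[Appendix~A]{Wang2020} follow the same plan. Theirs is the only proof of their theorem that we know in print.

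\subsection{Meta-Analysis}

Estimating a slope from contrasts of group means goes back to Wald~\cite{Wald1940}. Angrist~\cite{Angrist1991} develops the equivalence between 2SLS with group indicators and weighted regression on group means, and we use the sum-of-squares identity behind it. Reardon and Raudenbush~\cite{Reardon2013} study site-by-treatment instruments in multisite trials. Linear relations between effects on an outcome and effects on a mediator also underlie Egger regression~\cite{Bowden2015} and the analyses of Bibaut et al.~\cite{Bibaut2024} and de Chaisemartin and Deeb~\cite{Chaisemartin2024}. Koles\'ar et al.~\cite{Kolesar2015} allow direct effects when the number of instruments grows.

The shortest alternative proof we can assemble from this literature also starts from group means. It then removes redundant covariates, solves the weighted normal equations, and shows that the Gram matrix containing the estimated regressor converges. Finally it proves that the limit is nonsingular and passes to the limit in the inverse. We replace all of these steps by comparing the least-squares criterion at the estimate and at the truth, and applying the contrast already used for identification. That comparison is the familiar ``basic inequality'' idea of least-squares theory; see van de Geer~\cite{vandeGeer2000}.

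\section{Conceptual Framework}

We use the model of~\cite{Wang2020}, writing the trial as an index instead of a one-hot vector. Unit $i$ is assigned to a trial $S_i\in\{1,\dots,K\}$ and an arm $T_i\in\{0,1\}$. We call the event $\{S_i=k,\,T_i=t\}$ \textit{group} $(k,t)$ and write $\E_{kt}$ for expectation conditional on it. Let $\mathcal M$ be the support of the mediator.

\begin{definition}\label{def:model}
For each trial $k$, arm $t$, and $m\in\mathcal M$, the potential mediator and potential outcome are
\begin{align}
M_i^{(t,k)}&=\phi_k+t\,\tau_{i,k}+M_i^*,\\
Y_i^{(t,k,m)}&=\theta_k+t\,\gamma_{i,k}+\mu_i(m)+Y_i^*.
\end{align}
Here $\phi_k$ and $\theta_k$ are constants, and $\E[M_i^*]=\E[Y_i^*]=0$. We observe $S_i$, $T_i$, $M_i=M_i^{(T_i,S_i)}$, and $Y_i=Y_i^{(T_i,S_i,M_i)}$.
\end{definition}

As in the original theorem, the individual {\tt DRF} is $\mu_i(m)=\beta_i m$; polynomials appear in Section~\ref{sec:poly}. The random coefficients have finite means. The target is $\beta=\E[\beta_i]$, and we put $\tau_k=\E[\tau_{i,k}]$ and $\tau=(\tau_1,\dots,\tau_K)^\top$. The variables $M_i^*$ and $Y_i^*$ may be dependent, which represents unobserved confounding.

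Trial $k$ has an observed vector of characteristics $H_k$, and $H$ is the matrix with rows $H_k^\top$. The $K$ trials are held fixed, so all statements are conditional on $H$. Units $i=1,\dots,N$ are i.i.d., and limits are taken as $N\to\infty$.

\section{Identification}

We state the four assumptions of~\cite{Wang2020} and note what the proof takes from each.

\subsection{Random Assignment}

\begin{assumption}[Random Assignment]\label{a:random}
Every group has positive probability, and for all $t,t',k,m$,
\[
\bigl(Y_i^{(t',k,m)},M_i^{(t,k)}\bigr)\indep S_i,
\qquad
\bigl(Y_i^{(t',k,m)},M_i^{(t,k)}\bigr)\indep T_i\mid S_i=k.
\]
\end{assumption}

Thus $Y_i^{(t,k,m)}$ and $M_i^{(t,k)}$ have the same distributions in group $(k,t)$ as in the population. In particular,
\begin{equation}\label{eq:first}
\E_{kt}[M_i]=\phi_k+t\,\tau_k,
\end{equation}
so $\tau$ is identified. The original assumption also has a positivity condition on mediator values, which we do not need.

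\subsection{Relaxed Sequential Ignorability}

\begin{assumption}[Relaxed Sequential Ignorability]\label{a:rsi}
For all $t,k$ and $m,m'\in\mathcal M$,
\[
Y_i^{(t,k,m')}-Y_i^{(t,k,m)}\indep M_i\mid S_i=k,\ T_i=t.
\]
\end{assumption}

This restricts the increments of the potential outcome. Its level may still depend on the mediator.

\subsection{Trial-Level Conditional Independence}

\begin{assumption}[Trial-Level Conditional Independence, Mean Part]\label{a:trial}
There is a vector $\pi$ such that $\E[\gamma_{i,k}]=H_k^\top\pi$ for every $k$.
\end{assumption}

This is Equation~(8) of~\cite{Wang2020}, with the conditioning on $H$ suppressed. The original assumption further asks that the $\gamma_{i,k}$ be conditionally i.i.d.\ and that $\gamma_{i,k}\indep\tau_{i,k}\mid H_k$. We use neither clause.

\subsection{Relevance Condition}

\begin{assumption}[Relevance Condition]\label{a:relevance}
Across the trials, $\operatorname{Var}(\tau_k\mid H_k)>0$.
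\end{assumption}

We need only that $\tau$ lies outside the column space of $H$. This holds because $\tau=Hc$ would make $\tau_k$ a function of $H_k$. It also follows from the full-rank condition through which Assumption~\ref{a:relevance} enters the original proof. Rescaling the nonzero component of $\tau$ orthogonal to the columns of $H$ gives a vector $v\in\R^K$ with
\begin{equation}\label{eq:v}
v^\top H=0,\qquad v^\top\tau=1.
\end{equation}

\subsection{Identification of Mediator {\tt DRF}}

\begin{theorem}[{Wang et al.~\cite[Theorem~1]{Wang2020}}]\label{thm:main}
In the model of Definition~\ref{def:model}, Assumptions~\ref{a:random}--\ref{a:relevance} identify $\beta$. Moreover, consider the following 2SLS procedure.
\begin{enumerate}
\item Obtain $(\widehat\phi,\widehat\tau)$ by minimizing $\sum_i(M_i-a_{S_i}-T_id_{S_i})^2$ over $a,d\in\R^K$.
\item Let $\widehat\beta$ be the $b$-coordinate of any minimizer over $(a,b,c)$ of
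\[
\sum_i\bigl(Y_i-a_{S_i}-T_i(b\,\widehat\tau_{S_i}+H_{S_i}^\top c)\bigr)^2.
\]
\end{enumerate}
Then $\widehat\tau\to\tau$ and $\widehat\beta\to\beta$ almost surely.
\end{theorem}

Appendix~\ref{app:main} contains the whole proof. To see the idea, take two trials with $H_1=H_2$ and $\tau_1\ne\tau_2$, and let $y_{kt}=\E_{kt}[Y_i]$. Differencing within a trial removes its fixed effect, and differencing between the trials removes their common direct effect. What remains is
\[
(y_{11}-y_{10})-(y_{21}-y_{20})=\beta\,(\tau_1-\tau_2).
\]
The same double difference of the second-stage fitted values is exactly $\widehat\beta\,(\widehat\tau_1-\widehat\tau_2)$. So consistency follows once the fitted values converge to $y$. The vector $v$ is the general form of this double difference.

\begin{remark}[Scope]
As in~\cite{Wang2020}, Assumption~\ref{a:trial} lets direct effects vary across units but fixes their trial means. It cannot be relaxed to $\E[\gamma_{i,k}]=H_k^\top\pi+u_k$, with unexplained trial-wide shocks $u_k$, while $K$ stays fixed. With just the two trials above and $H_1=H_2=1$, the second stage would fit the four sample means exactly, and $\widehat\beta$ would tend to $\beta+(u_1-u_2)/(\tau_1-\tau_2)$. Such shocks belong to the different, many-instrument setting of~\cite{Kolesar2015}.
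\end{remark}

\section{Estimation}

Wang et al.\ use their theorem in two further forms. Our argument covers both.

\subsection{Summary Statistics}\label{sec:summary}

Let $\widehat\Delta_k$ be the treated-minus-control difference of sample mean outcomes in trial $k$. The {\tt CMMA} algorithm regresses $\widehat\Delta$ on $\widehat\tau$ and $H$. Call the coefficients $(\widetilde\beta,\widetilde\pi)$. By Equation~\eqref{eq:means} and the strong law, $\widehat\Delta\to\tau\beta+H\pi$ almost surely. Hence
\[
\|\widehat\Delta-\widehat\tau\widetilde\beta-H\widetilde\pi\|
\le\|\widehat\Delta-\widehat\tau\beta-H\pi\|\to0.
\]
Multiplying the vector on the left by $v^\top$ gives $v^\top\widehat\Delta-(v^\top\widehat\tau)\widetilde\beta\to0$. Since $v^\top\widehat\Delta\to\beta$ and $v^\top\widehat\tau\to1$, we get $\widetilde\beta\to\beta$ almost surely. The representation of {\tt CMMA} as a reweighted 2SLS estimator~\cite[Appendix~B]{Wang2020} is not needed.

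\subsection{Polynomial Mediator {\tt DRF}}\label{sec:poly}

Let $x(m)=(m,\dots,m^P)^\top$ and $\mu_i(m)=x(m)^\top\beta_i$, so that $\beta=\E[\beta_i]\in\R^P$. Suppose the potential mediators have finite $P$-th moments. The first stage is now run on each power of $M_i$. It yields an estimate $\widehat D$ of the $K\times P$ matrix $D$ with rows
\[
D_k^\top=\E\bigl[x(M_i^{(1,k)})-x(M_i^{(0,k)})\bigr]^\top.
\]
Both the second stage and {\tt CMMA} use $\widehat D$ in place of $\widehat\tau$.

\begin{proposition}\label{prop:poly}
Suppose Assumptions~\ref{a:random}--\ref{a:trial} hold and $Db$ lies outside the column space of $H$ for every $b\neq0$. Then $\beta$ is identified, and the 2SLS and {\tt CMMA} estimators converge to it almost surely.
\end{proposition}

Appendix~\ref{app:poly} gives the proof. The condition on $D$ is implied by the invertibility of the moment matrix, which the original argument needs in the polynomial case.

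For $P>1$, Assumption~\ref{a:relevance} alone is not enough. Take $K=2$, $H_1=H_2=1$, and $M_i^{(t,k)}=\mathbf 1\{U_i\le(1+tk)/4\}$, where $U_i$ is uniform on $[0,1]$ and independent of the assignment. Set $\theta_k=\gamma_{i,k}=Y_i^*=0$. All four assumptions hold, yet $\mu_i(m)=m$ and $\mu_i(m)=m^2$ produce identical data.

\section{Conclusion}

Under the assumptions of causal meta-mediation analysis, the average mediator effect is a linear contrast of $2K$ group means. Least squares recovers those means because the true parameters already fit them in the limit. These two facts give identification and consistency for pooled data, for summary statistics, and for polynomial {\tt DRF}s.

\begin{thebibliography}{99}

\bibitem{Angrist1991}
J.~D. Angrist. 1991. Grouped-data estimation and testing in simple labor-supply models. \textit{Journal of Econometrics} 47, 243--266.

\bibitem{Baron1986}
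R.~M. Baron and D.~A. Kenny. 1986. The moderator--mediator variable distinction in social psychological research. \textit{Journal of Personality and Social Psychology} 51, 1173--1182.

\bibitem{Bibaut2024}
A. Bibaut, W. Chou, S. Ejdemyr, and N. Kallus. 2024. Learning the covariance of treatment effects across many weak experiments. In \textit{KDD '24}. arXiv:2402.17637.

\bibitem{Bowden2015}
J. Bowden, G. Davey Smith, and S. Burgess. 2015. Mendelian randomization with invalid instruments: effect estimation and bias detection through Egger regression. \textit{International Journal of Epidemiology} 44, 512--525.

\bibitem{Chaisemartin2024}
C. de Chaisemartin and A. Deeb. 2024, revised 2026. Estimating treatment-effect heterogeneity across sites, in multi-site randomized experiments with few units per site. arXiv:2405.17254.

\bibitem{Imai2010}
K. Imai, L. Keele, and T. Yamamoto. 2010. Identification, inference and sensitivity analysis for causal mediation effects. \textit{Statistical Science} 25, 51--71.

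\bibitem{Kolesar2015}
M. Koles\'ar, R. Chetty, J. Friedman, E. Glaeser, and G.~W. Imbens. 2015. Identification and inference with many invalid instruments. \textit{Journal of Business \& Economic Statistics} 33, 474--484.

\bibitem{Reardon2013}
S.~F. Reardon and S.~W. Raudenbush. 2013. Under what assumptions do site-by-treatment instruments identify average causal effects? \textit{Sociological Methods \& Research} 42, 143--163.

\bibitem{Small2012}
D.~S. Small. 2012. Mediation analysis without sequential ignorability: using baseline covariates interacted with random assignment as instrumental variables. \textit{Journal of Statistical Research} 46, 91--103. arXiv:1109.1070.

\bibitem{vandeGeer2000}
S. van de Geer. 2000. \textit{Empirical Processes in M-Estimation}. Cambridge University Press.

\bibitem{Wald1940}
A. Wald. 1940. The fitting of straight lines if both variables are subject to error. \textit{Annals of Mathematical Statistics} 11, 284--300.

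\bibitem{Wang2020}
Z. Wang, X. Yin, T. Li, and L. Hong. 2020. Causal meta-mediation analysis: inferring dose-response function from summary statistics of many randomized experiments. In \textit{KDD '20}. arXiv:2006.09666.

\bibitem{Wooldridge2010}
J.~M. Wooldridge. 2010. \textit{Econometric Analysis of Cross Section and Panel Data}, 2nd ed. MIT Press.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
\textit{Group means.} Fix a group $(k,t)$ and two points $m\ne m'$ of $\mathcal M$, which exist by~\eqref{eq:first} because $\tau\neq0$. Within the group,
$\beta_i=(Y_i^{(t,k,m')}-Y_i^{(t,k,m)})/(m'-m)$
has mean $\beta$ by Assumption~\ref{a:random} and is independent of $M_i$ by Assumption~\ref{a:rsi}. So $Y_i=Y_i^{(t,k,m)}+\beta_i(M_i-m)$ is integrable there, and Assumptions~\ref{a:random} and~\ref{a:trial} give
\begin{align}
y_{kt}:=\E_{kt}[Y_i]
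&=(\theta_k+tH_k^\top\pi+\beta m)+\beta\,(\phi_k+t\tau_k-m)\nonumber\\
&=\alpha_k+t\,(\beta\tau_k+H_k^\top\pi),
\qquad\text{where }\alpha_k=\theta_k+\beta\phi_k.\label{eq:means}
\end{align}

\textit{Identification.} For an array $f=(f_{kt})$, define the contrast
\[
L(f)=\sum_k v_k\,(f_{k1}-f_{k0}).
\]
By~\eqref{eq:v} and~\eqref{eq:means}, $L(y)=\beta$. Both $y$ and $v$ are determined by $H$ and the distribution of the observed data, so $\beta$ is identified.

\textit{Consistency.} Let $w_{kt}$ be the fraction of the sample in group $(k,t)$, and let $\bar m_{kt}$ and $\bar y_{kt}$ be the group's sample means of $M_i$ and $Y_i$. The first stage can fit any value in each group, so $\widehat\tau_k=\bar m_{k1}-\bar m_{k0}$ once all groups are nonempty. By the strong law of large numbers and~\eqref{eq:first}, almost surely each $w_{kt}$ has a positive limit, $\bar y\to y$, and $\widehat\tau\to\tau$. We work on this event.

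The second stage chooses among the arrays $f_{kt}=a_k+t(b\,\widehat\tau_k+H_k^\top c)$. Deviations from a group mean sum to zero, so its criterion splits as
\[
\frac1N\sum_i(Y_i-f_{S_iT_i})^2=\frac1N\sum_i(Y_i-\bar y_{S_iT_i})^2+\sum_{k,t}w_{kt}(\bar y_{kt}-f_{kt})^2,
\]
and only the last sum depends on $f$. Compare the fitted array $\widehat f$ with the array $g$ given by $(a,b,c)=(\alpha,\beta,\pi)$. Since $g\to y$ by~\eqref{eq:means},
\begin{equation}\label{eq:basic}
\sum_{k,t}w_{kt}(\bar y_{kt}-\widehat f_{kt})^2\le\sum_{k,t}w_{kt}(\bar y_{kt}-g_{kt})^2\to0.
\end{equation}
The weights have positive limits, so $\widehat f\to y$. Using $v^\top H=0$, we obtain
\[
(v^\top\widehat\tau)\,\widehat\beta=L(\widehat f)\to L(y)=\beta.
\]
As $v^\top\widehat\tau\to1$, it follows that $\widehat\beta\to\beta$.
\end{proof}

\section{Proof of Proposition~\ref{prop:poly}}\label{app:poly}

\begin{proof}
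\textit{Group means.} The set $\mathcal M$ has at least $P+1$ points. Otherwise a nonconstant polynomial of degree at most $P$ would vanish on it, and its coefficients of $m,\dots,m^P$ would form a vector $b\ne0$ with $Db=0$. Choose distinct $m_0,\dots,m_P\in\mathcal M$, with Lagrange basis polynomials $\ell_0,\dots,\ell_P$. Every polynomial $q$ of degree at most $P$ satisfies
\begin{equation}\label{eq:lagrange}
q(m)=q(m_0)+\sum_{j=1}^P\ell_j(m)\bigl(q(m_j)-q(m_0)\bigr).
\end{equation}
In group $(k,t)$, therefore,
\[
Y_i=Y_i^{(t,k,m_0)}+\sum_{j=1}^P\ell_j(M_i)\bigl(Y_i^{(t,k,m_j)}-Y_i^{(t,k,m_0)}\bigr).
\]
The two factors in each summand are integrable, and they are independent by Assumption~\ref{a:rsi}. Put $\mu(m)=x(m)^\top\beta$. Taking expectations with Assumptions~\ref{a:random} and~\ref{a:trial}, and then applying~\eqref{eq:lagrange} to $\mu$, gives
\begin{align*}
y_{kt}&=\theta_k+tH_k^\top\pi+\mu(m_0)+\sum_{j=1}^P\E\bigl[\ell_j(M_i^{(t,k)})\bigr]\bigl(\mu(m_j)-\mu(m_0)\bigr)\\
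&=\theta_k+tH_k^\top\pi+\E\bigl[\mu(M_i^{(t,k)})\bigr]\\
&=\alpha_k+t\,(D_k^\top\beta+H_k^\top\pi),
\qquad\text{where }\alpha_k=\theta_k+\E\bigl[\mu(M_i^{(0,k)})\bigr].
\end{align*}

\textit{Identification.} Each column of $D$ lies outside the span of the other columns of $D$ and the columns of $H$. Applying the construction of~\eqref{eq:v} to each column gives a $K\times P$ matrix $V$ with $V^\top H=0$ and $V^\top D=I$. Put $L(f)=V^\top(f_{\cdot1}-f_{\cdot0})$. Then $L(y)=\beta$. Assumption~\ref{a:random} identifies $D$, hence $V$, hence $\beta$.

\textit{Consistency.} The entries of $\widehat D$ are differences of sample group means, so $\widehat D\to D$ almost surely. Inequality~\eqref{eq:basic} holds with $g_{kt}=\alpha_k+t(\widehat D_k^\top\beta+H_k^\top\pi)$, so again $\widehat f\to y$. Thus $(V^\top\widehat D)\widehat\beta=L(\widehat f)\to\beta$. Since $V^\top\widehat D\to I$, we get $\widehat\beta\to\beta$.

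For {\tt CMMA}, the inequality of Section~\ref{sec:summary}, with $\widehat D$ in place of $\widehat\tau$, gives $\widehat\Delta-\widehat D\widetilde\beta-H\widetilde\pi\to0$. Multiplying by $V^\top$ gives $(V^\top\widehat D)\widetilde\beta\to\beta$, and so $\widetilde\beta\to\beta$.
\end{proof}

\end{document}
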